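# ADMM with Parametric Uncertainty: Non-Summable Errors and the Critical Exponent 2/3

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Alternating Direction Method of Multipliers (ADMM) can be run while the right-hand side of a polyhedral constraint is still being estimated. Pan and Cannon (2023) proved convergence when the estimation errors are summable. We determine how much slower the estimator may be. Suppose that the polyhedron is bounded, its estimates are non-empty, and the problem has a saddle point. Errors of order $k^{-a}$, $0<a<1$, then give a primal residual $O(k^{-a/2})$ and a last-iterate objective error $o(k^{1-3a/2})$. The objective values therefore converge on every such problem if $a\ge 2/3$. For each $a<2/3$ we construct a problem, with dimension depending on $a$, on which they are unbounded. Under an additional relative-interior condition, which holds whenever the multiplier is unique, every consistent estimator makes the objective error, the primal residual and the distance to the multiplier set vanish. In general, no non-summable error bound guarantees the last of these properties.

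*Keywords:* Convex optimisation, uncertain systems, inexact operator splitting, convergence rates.

## 1. INTRODUCTION

When the data of a convex program are still being identified, one can either wait for the estimator or pass its current output to the solver at every iteration. The second option requires the solver to tolerate the errors that estimators really make. These are often not summable: the error of a sample mean, for instance, is of order $k^{-1/2}$.

We study the problem

$$\min_{x,z}\ f(x)+g(z)\quad\text{subject to}\quad x-z=0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex. At iteration $k$ the solver uses, in place of $f$, the function

$$f^k=q+\mathcal I_{\mathcal C(\hat p^k)},\qquad q(x)=\tfrac12x^\intercal Qx+c^\intercal x,\qquad \mathcal C(p)=\{x\mid Ax\le b+Dp\}. \tag{2}$$

Here $Q\succeq0$, and $\hat p^k=\bar p+\delta^k$ estimates an unknown parameter $\bar p$. Pan and Cannon (2023, Theorem 3) showed that the objective values, the multipliers and the primal residual of the resulting ADMM converge if the sets $\mathcal C(\hat p^k)$ are non-empty and uniformly bounded and $\sum_k\|\delta^k\|<\infty$. Their proof treats the optimal multiplier as unique.

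Summability is the classical hypothesis for inexact splitting (Eckstein and Bertsekas, 1992). It also appears in work on misspecified constraints: Aybat et al. (2022) assume a linearly convergent estimator, and Dey et al. (2026) assume summable errors and Slater's condition.

Non-summable errors have been handled using additional regularity. Zaslavski (2010) uses coercivity, Bastianello et al. (2025) use metric subregularity, and Le et al. (2026) add a Tikhonov term. Liu and Hu (2026) give sharp last-iterate objective bounds for Douglas–Rachford splitting (DRS) with update errors when one function is smooth.

Without such regularity, the closest result that we know is Theorem 1.1 of Bravo et al. (2019) on inexact Krasnosel'skii–Mann iterations. For errors $O(k^{-a})$ with $a<1$, applying it over a finite horizon gives a residual $O(k^{1/2-a})$, which is informative for $a>1/2$. The multipliers may grow like $k^{1-a}$, so the resulting objective bound is $O(k^{3/2-2a})$, which needs $a>3/4$.

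In this paper we show that, for a bounded polyhedron and a problem with a saddle point, the residual vanishes for every $a>0$ and the objective converges for $a\ge2/3$ (Theorem 6). The exponent $2/3$ cannot be lowered on this class (Theorem 9). Under a relative-interior condition no rate is needed at all, even if the multiplier set is unbounded and the estimated problems are infeasible. The main idea is that a bounded primal domain makes ADMM follow the proximal point method for the dual problem. We exploit this on a dyadic family of time windows.

### 1.1 Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is a vector of ones. The indicator function, normal cone and relative interior of a convex set $S$ are $\mathcal I_S$, $\mathcal N_S$ and $\mathrm{ri}\,S$. A convex function $h$ has conjugate $h^*$, subdifferential $\partial h$ and proximal operator $\mathbf{prox}_h(v)=\arg\min_x\{h(x)+\frac12\|x-v\|^2\}$. The letter $C$ denotes a constant that may change between occurrences. All arguments are pathwise, so the conclusions hold almost surely whenever the hypotheses do.

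## 2. PROBLEM FORMULATION

Let $\bar{\mathcal C}=\mathcal C(\bar p)$ and $\bar f=q+\mathcal I_{\bar{\mathcal C}}$. The true problem is (1) with $f=\bar f$. Throughout, $\bar{\mathcal C}$ and all the sets $\mathcal C(\hat p^k)$ are non-empty. We do not require $\mathcal C(\hat p^k)$ to meet $\operatorname{dom}g$.

A saddle point of the true problem is a pair $(x^*,\lambda^*)$ with

$$\lambda^*\in\partial g(x^*),\qquad-\lambda^*\in\partial\bar f(x^*). \tag{3}$$

When saddle points exist, they form the product $\mathcal X^*\times\Lambda^*$ of the primal and dual solution sets. The optimal value is denoted $\mathrm{obj}^*$, and $\Lambda^*$ is the set of minimisers of

$$\varphi(u)=g^*(u)+\bar f^*(-u).$$

For a penalty parameter $\gamma>0$, the DRS operator is

$$\bar Tv=v-z+\mathbf{prox}_{\gamma\bar f}(2z-v),\qquad z=\mathbf{prox}_{\gamma g}(v).$$

Both $\bar T$ and $I-\bar T$ are firmly non-expansive, and $\mathbf{Fix}(\bar T)=\mathcal X^*+\gamma\Lambda^*$ when a saddle point exists (see Bauschke and Combettes, 2017).

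## 3. ADMM WITH PARAMETRIC UNCERTAINTY

The iteration of Pan and Cannon (2023), called ADMM-PU, is

$$x^{k+1}=\mathbf{prox}_{\gamma f^k}(z^k-u^k),\quad z^{k+1}=\mathbf{prox}_{\gamma g}(x^{k+1}+u^k),\quad u^{k+1}=u^k+x^{k+1}-z^{k+1}. \tag{4}$$

We write $\lambda^k=u^k/\gamma$ and $\mathrm{obj}^k=q(x^k)+g(z^k)$. Multiplying the objective by $\gamma$ reduces everything to $\gamma=1$, which we assume in the lemmas and proofs.

**Lemma 1** (Pan and Cannon, 2023). There is a finite $\bar e$ such that $\|\mathbf{prox}_{f^k}(y)-\mathbf{prox}_{\bar f}(y)\|\le\bar e\|\delta^k\|$ for all $y$ and $k$.

**Proof.** The minimiser is a single-valued function of $(y,p)$ on the convex set $\mathbb R^n\times\{p\mid\mathcal C(p)\ne\emptyset\}$. By the optimality conditions, its graph is a finite union of polyhedra. It is therefore continuous and affine on finitely many pieces, and hence Lipschitz. □

For $k\ge1$ define

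$$\bar x^{k+1}=\mathbf{prox}_{\bar f}(z^k-u^k),\qquad e^k=x^{k+1}-\bar x^{k+1},$$
$$v^k=z^k+u^k,\qquad w^k=v^k-\bar Tv^k,\qquad r_k=\|w^k\|.$$

Then $\|e^k\|\le\bar e\|\delta^k\|$, $z^k=\mathbf{prox}_g(v^k)$, and

$$v^{k+1}=\bar Tv^k+e^k=v^k-w^k+e^k. \tag{5}$$

With $s^{k+1}=z^{k+1}-\bar x^{k+1}$ and $d^{k+1}=z^k-z^{k+1}+e^k$, the optimality conditions of the two proximal steps give

$$u^{k+1}=u^k-s^{k+1}+e^k,\qquad u^{k+1}\in\partial g(z^{k+1}),\qquad d^{k+1}-u^{k+1}\in\partial\bar f(\bar x^{k+1}). \tag{6}$$

Since $z^k$ and $u^k$ are non-expansive functions of $v^k$, each of

$$\|x^{k+1}-z^{k+1}\|,\quad\|z^{k+1}-z^k\|,\quad\|s^{k+1}\|,\quad\|d^{k+1}\|\quad\text{is at most}\quad r_k+2\|e^k\|. \tag{7}$$

We use two alternative sets of hypotheses.

*Assumption 1.* The set $\bar{\mathcal C}$ is bounded, with diameter $\kappa$, and the true problem has a saddle point.

*Assumption 2.* We have $g=g_0+\mathcal I_P$, where $g_0$ is closed, proper and convex, $P$ is a polyhedron, and $\bar{\mathcal C}\cap P\cap\mathrm{ri}\operatorname{dom}g_0\neq\emptyset$. The set $\bar{\mathcal C}\cap\operatorname{cl}\operatorname{dom}g$ is bounded.

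The next lemma is a discrete form of a known regularising estimate for gradient flows (Brézis, 1973; Ambrosio et al., 2008).

**Lemma 2.** Let $\varphi$ be closed, proper and convex, $\hat u_j=\mathbf{prox}_\varphi(\hat u_{j-1})$ and $\rho_j=\hat u_{j-1}-\hat u_j\in\partial\varphi(\hat u_j)$. If $\pi\in\partial\varphi(\mu)$ and $M\ge1$, then

$$\|\rho_M\|^2\le\|\pi\|^2+\frac{\|\hat u_0-\mu\|^2}{M^2},\qquad\|\hat u_M-\hat u_0\|\le M\|\pi\|+2\|\hat u_0-\mu\|.$$

**Proof.** The norms $\|\rho_j\|$ are non-increasing, and $\varphi(\hat u_j)\ge\varphi(\hat u_{j+1})+\|\rho_{j+1}\|^2$. Hence $\varphi(\hat u_j)\ge\varphi(\hat u_M)+(M-j)\|\rho_M\|^2$ for $1\le j\le M$. The subgradient inequality also gives

$$2\big(\varphi(\hat u_j)-\varphi(\mu)\big)\le\|\hat u_{j-1}-\mu\|^2-\|\hat u_j-\mu\|^2-\|\rho_j\|^2.$$

Summing over $j$ and using $\varphi(\hat u_M)-\varphi(\mu)\ge-\|\pi\|\|\hat u_M-\mu\|$, we obtain

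$$M^2\|\rho_M\|^2\le\|\hat u_0-\mu\|^2+2M\|\pi\|\|\hat u_M-\mu\|-\|\hat u_M-\mu\|^2\le\|\hat u_0-\mu\|^2+M^2\|\pi\|^2.$$

For the second bound, $\mu=\mathbf{prox}_\varphi(\mu+\pi)$ implies $\|\hat u_j-\mu\|\le\|\hat u_{j-1}-\mu\|+\|\pi\|$. □

We now bound the mean speed of the multiplier over a short window. Its distance from $\Lambda^*$ enters the bound divided by the total elapsed time, rather than by the window length. The use of nested final windows is in the spirit of Shamir and Zhang (2013).

**Lemma 3.** Let Assumption 1 hold, let $\lambda^*\in\Lambda^*$, and let $N,t$ be integers with $1\le N\le t/4$. Suppose that $\|e^k\|\le\varepsilon$, $\kappa\|d^{k+1}\|\le\eta$ and $\|u^k-\lambda^*\|\le U$ for $t/2\le k<t$. Then, with an absolute constant $C$,

$$\frac{\|u^t-u^{t-N}\|^2}{N^2}\le C\Big(\frac{U^2}{t^2}+\varepsilon^2\log t+\frac\eta N\Big).$$

**Proof.** Since $\bar f^*$ is finite everywhere, any $\rho\in\partial\varphi(\mu)$ can be written as $\rho=\hat z-\hat x$ with $\mu\in\partial g(\hat z)$ and $-\mu\in\partial\bar f(\hat x)$. By (6) and the monotonicity of $\partial g$ and $\partial\bar f$,

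$$\langle u^{k+1}-\mu,\ s^{k+1}-\rho\rangle\ge-\langle d^{k+1},\bar x^{k+1}-\hat x\rangle\ge-\eta\qquad(t/2\le k<t). \tag{8}$$

Start the sequence of Lemma 2 at $\hat u_0=u^{k_0}$, where $k_0\ge t/2$, and put $E_j=u^{k_0+j}-\hat u_j$. With $k=k_0+j<t$ we have $E_j+e^k=E_{j+1}+(s^{k+1}-\rho_{j+1})$. Thus (8) gives $\|E_{j+1}\|^2\le(\|E_j\|+\varepsilon)^2+2\eta$, and by induction

$$\|u^{k_0+j}-\hat u_j\|\le j\varepsilon+\sqrt{2j\eta}\qquad(k_0+j\le t). \tag{9}$$

Let $J\ge1$ be the largest integer with $2^JN\le t/2$, and set $t_j=t-2^jN$. We construct pairs $\pi_j\in\partial\varphi(\mu_j)$, beginning with $(\mu_J,\pi_J)=(\lambda^*,0)$. For $j=J,\dots,1$, run the proximal sequence from $u^{t_j}$ for $M_j=2^{j-1}N$ steps, and let $(\mu_{j-1},\pi_{j-1})=(\hat u_{M_j},\rho_{M_j})$.

Write $\Delta_j=\|u^{t_j}-\mu_j\|$. Then $\Delta_J\le U$, and (9) gives

$$\Delta_j\le2^jN\varepsilon+\sqrt{2^{j+1}N\eta}\qquad(j<J).$$

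Lemma 2 gives $\|\pi_{j-1}\|^2\le\|\pi_j\|^2+\Delta_j^2/M_j^2$. Since $M_J>t/8$,

$$\|\pi_0\|^2\le\frac{64U^2}{t^2}+\sum_{j=1}^{J-1}\Big(8\varepsilon^2+\frac{16\eta}{2^jN}\Big)\le\frac{64U^2}{t^2}+8J\varepsilon^2+\frac{16\eta}N.$$

Finally, run the proximal sequence from $u^{t_0}=u^{t-N}$ for $N$ steps. By (9) and the second bound of Lemma 2,

$$\|u^t-u^{t-N}\|\le3\big(N\varepsilon+\sqrt{2N\eta}\big)+N\|\pi_0\|.$$

The claim follows because $J\le\log_2t$. □

**Lemma 4.** Let Assumption 1 hold and let $\|e^k\|\le\varepsilon_k$ for $k\ge1$. Suppose that $\varepsilon_k>0$ is non-increasing and tends to zero, and that $k^\alpha\varepsilon_k$ is non-decreasing for some $\alpha\in(0,1)$. Then

$$\|u^k\|=O(k\varepsilon_k),\qquad r_k=O(\beta_k),\qquad\text{where }\beta_k=(\varepsilon_k+\varepsilon_k^2\log k)^{1/2}.$$

**Proof.** Let $v^*=x^*+\lambda^*\in\mathbf{Fix}(\bar T)$. By (5),

$$\|u^k-\lambda^*\|\le\|v^k-v^*\|\le\|v^1-v^*\|+\sum_{i<k}\varepsilon_i.$$

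The sum is at most $k\varepsilon_k/(1-\alpha)$, and $k\varepsilon_k\to\infty$. This proves the first claim.

Next, put $\Delta w^k=w^{k+1}-w^k$. Firm non-expansiveness of $I-\bar T$ and (5) give $\|\Delta w^k\|^2\le\langle\Delta w^k,e^k-w^k\rangle$. Consequently

$$r_{k+1}^2-r_k^2\le-\|\Delta w^k\|^2+2\langle\Delta w^k,e^k\rangle\le-\tfrac12\|\Delta w^k\|^2+2\varepsilon_k^2. \tag{10}$$

We prove $r_t\le K\beta_t$ by induction on $t$, for a constant $K$ chosen below. Put $N=\lceil\varepsilon_t^{-1/2}\rceil$. As $t\to\infty$ we have $N\to\infty$ and $N^2/t\to0$. Take $t$ large enough that $N\le t/4$ and $\varepsilon_t\le1$, and assume $r_k\le K\beta_k$ for $k<t$. In what follows, $C$ is independent of both $K$ and $t$.

For $k\le t$ we have $\varepsilon_k\le(t/k)\varepsilon_t$ and $\beta_k\le(t/k)\beta_t$. Hence, for $t/2\le k<t$, the quantities in (7) are at most $2K\beta_t+4\varepsilon_t$. Lemma 3 therefore applies with

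$$\varepsilon=2\varepsilon_t,\qquad\eta=\kappa(2K\beta_t+4\varepsilon_t),\qquad U=Ct\varepsilon_t.$$

The bound on $s^k$ also gives $\|z^t-z^{t-N}\|\le\kappa+4K\beta_t+8\varepsilon_t$. Using $1/N\le\sqrt{\varepsilon_t}\le\beta_t$, we conclude that

$$\frac{\|v^t-v^{t-N}\|^2}{N^2}\le C\beta_t^2\Big(1+K+\frac{K^2}{N^2}\Big). \tag{11}$$

By (10) and the Cauchy–Schwarz inequality, for $t-N\le k<t$,

$$\|w^t-w^k\|^2\le2N(r_{t-N}^2-r_t^2)+16N^2\varepsilon_t^2. \tag{12}$$

Averaging (5) over the same window gives

$$r_t\le\frac{\|v^t-v^{t-N}\|}N+2\varepsilon_t+\max_{t-N\le k<t}\|w^t-w^k\|.$$

Square this inequality, and substitute (11), (12) and $N^2\varepsilon_t^2\le4\beta_t^2$. The result is

$$(1+6N)r_t^2\le6Nr_{t-N}^2+C\beta_t^2\Big(1+K+\frac{K^2}{N^2}\Big).$$

Since $r_{t-N}^2\le K^2\beta_t^2(1-N/t)^{-2}\le K^2\beta_t^2(1+4N/t)$, it follows that

$$(1+6N)r_t^2\le K^2\beta_t^2\Big(6N+\frac{24N^2}t+\frac C{N^2}+\frac{C(1+K)}{K^2}\Big).$$

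First choose $t_*$ so that the earlier requirements on $t$ hold, and $24N^2/t+C/N^2\le\frac12$, for all $t\ge t_*$. Then choose $K$ so that $C(1+K)/K^2\le\frac12$ and $r_k\le K\beta_k$ for $k<t_*$. This closes the induction. □

The last lemma shows that, under Assumption 2, approximate solutions of (3) are close to exact ones even when their multipliers are unbounded.

**Lemma 5.** Under Assumption 2 a saddle point exists. If $y_j\in\partial\bar f(x_j)$, $u_j\in\partial g(z_j)$, $x_j-z_j\to0$ and $y_j+u_j\to0$, then

$$\mathbf{dist}(x_j,\mathcal X^*)\to0,\qquad\mathbf{dist}(u_j,\Lambda^*)\to0,\qquad\bar f(x_j)+g(z_j)\to\mathrm{obj}^*.$$

**Proof.** The closed function $\bar f+g$ has a non-empty bounded domain, so it has a minimiser. The sum rule with polyhedral terms (Rockafellar, 1970, Theorem 23.8) gives a saddle point, and also gives $\partial g=\partial g_0+\mathcal N_P$.

It suffices to show that every subsequence has a further subsequence along which the three limits hold. The points $x_j$ are bounded, since otherwise $\bar{\mathcal C}$ and $\operatorname{cl}\operatorname{dom}g$ would share a recession direction. We may thus assume that $x_j,z_j\to\hat x$. A polyhedron has finitely many normal cones, so we may also assume that $\mathcal N_{\bar{\mathcal C}}(x_j)=\mathcal K_1$ and $\mathcal N_P(z_j)=\mathcal K_2$ do not depend on $j$. Then $\mathcal K_1\subseteq\mathcal N_{\bar{\mathcal C}}(\hat x)$ and $\mathcal K_2\subseteq\mathcal N_P(\hat x)$.

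Let $L$ be the subspace parallel to the affine hull of $\operatorname{dom}g_0$, and let $\mathcal K_3=L^\perp$. Write

$$y_j=\nabla q(x_j)+\nu_{1j},\qquad u_j=\sigma_j+\nu_{2j}+\nu_{3j},$$

with $\nu_{ij}\in\mathcal K_i$ and $\sigma_j\in\partial g_0(z_j)\cap L$. By hypothesis,

$$\nabla q(x_j)+\sigma_j+\nu_{1j}+\nu_{2j}+\nu_{3j}\to0. \tag{13}$$

The cone $\mathcal K=\mathcal K_1+\mathcal K_2+\mathcal K_3$ is polyhedral and therefore closed.

Suppose that, along a subsequence, $\|\sigma_j\|\to\infty$ and $\sigma_j/\|\sigma_j\|\to\sigma\in L$. Take $x_0\in\bar{\mathcal C}\cap P\cap\mathrm{ri}\operatorname{dom}g_0$. By (13), $-\sigma\in\mathcal K$, so $\langle\sigma,x_0-\hat x\rangle\ge0$. On the other hand, dividing the subgradient inequality by $\|\sigma_j\|$ shows that $\langle\sigma,z-\hat x\rangle\le0$ for all $z\in\operatorname{dom}g_0$. Choosing $z=x_0+\epsilon\sigma$ with $\epsilon>0$ small gives a contradiction.

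We may therefore assume that $\sigma_j\to\hat\sigma$. The subgradient inequality and lower semicontinuity give $\hat\sigma\in\partial g_0(\hat x)$ and $g_0(z_j)\to g_0(\hat x)$. Since $\mathcal K$ is closed, the polyhedral system

$$\nabla q(\hat x)+\hat\sigma+\nu_1+\nu_2+\nu_3=0,\qquad\nu_i\in\mathcal K_i,$$

is solvable. The distance to the solution set of a solvable linear system of equations and inequalities is at most a constant times the violation (Hoffman, 1952). By (13) there are thus solutions $\nu_{ij}'$ with $\nu_{ij}-\nu_{ij}'\to0$. Each pair $(\hat x,\hat\sigma+\nu_{2j}'+\nu_{3j}')$ satisfies (3), and the three limits follow. □

**Theorem 6.** For any $\gamma>0$ and any initial point, the iteration (4) has the following properties.

(i) If Assumption 1 holds and $\|\delta^k\|=O(k^{-a})$ with $0<a<1$, then

$$\|x^k-z^k\|+\|z^k-z^{k-1}\|=O(k^{-a/2}),\qquad|\mathrm{obj}^k-\mathrm{obj}^*|=o(k^{1-3a/2}).$$

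In particular, $\|\delta^k\|=O(k^{-2/3})$ implies $\mathrm{obj}^k\to\mathrm{obj}^*$ and $\mathbf{dist}(x^k,\mathcal X^*)\to0$.

(ii) If Assumption 1 holds and $\|\delta^k\|\sqrt{\log k}\to0$, then $x^k-z^k\to0$.

(iii) If Assumption 2 holds and $\delta^k\to0$, then

$$\mathrm{obj}^k\to\mathrm{obj}^*,\quad\mathbf{dist}(\lambda^k,\Lambda^*)\to0,\quad x^k-z^k\to0,\quad\mathbf{dist}(x^k,\mathcal X^*)\to0.$$

*Remark 7.* Suppose that Assumption 1 holds and $\Lambda^*$ is bounded. Then $0$ is interior to $\operatorname{dom}g-\bar{\mathcal C}$ (Rockafellar, 1970, Theorem 27.1), so $\mathrm{ri}\,\bar{\mathcal C}$ meets $\mathrm{ri}\operatorname{dom}g$. Assumption 2 therefore holds with $P=\mathbb R^n$. With a unique multiplier, (iii) thus gives all three conclusions of Pan and Cannon (2023, Theorem 3) under $\delta^k\to0$ alone. For a compact fixed point set, the argument in Part III below is a standard robustness argument. Lemma 5 extends it to unbounded multiplier sets.

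*Remark 8.* In the resource allocation example of Pan and Cannon (2023), $g$ is a quadratic plus the indicator of a box, and the problem is feasible. Assumption 2 holds, so (iii) and the strong law of large numbers give almost sure convergence with their running-average estimator. They simulated this estimator, but it lies outside their theorem.

**Proof.** We treat the residual, the objective and the qualified case in turn.

*Part I (residual bounds in (i) and (ii)).* For (i), apply Lemma 4 with $\varepsilon_k=Ck^{-a}$, for which $\beta_k=O(k^{-a/2})$, and then use (7). For (ii), take

$$\varepsilon_k=\sup_{j\ge1}\big(\|e^j\|+j^{-1/2}\big)\min\{1,\sqrt{j/k}\}.$$

This sequence satisfies the hypotheses of Lemma 4 with $\alpha=1/2$. Splitting the supremum at $j=\sqrt k$ shows that $\varepsilon_k\sqrt{\log k}\to0$. Hence $\beta_k\to0$, and (7) gives (ii).

*Part II (objective bound in (i)).* By Part I, $\|s^k\|+\|d^k\|=O(k^{-a/2})$ and $\|u^k\|=O(k^{1-a})$. Let $F_k=\bar f(\bar x^k)+g(z^k)$. Since $\bar x^k$ is bounded, $\mathrm{obj}^k-F_k=O(k^{-a})$.

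We start from the usual subgradient bounds for splitting methods (cf. Davis and Yin, 2016). By (6), for all $x\in\bar{\mathcal C}$ and $z\in\operatorname{dom}g$,

$$\bar f(x)+g(z)\ge F_k+\langle u^k,z-x\rangle-\langle u^k,s^k\rangle-\kappa\|d^k\|. \tag{14}$$

Setting $x=z=x^*$ gives the upper bound below, and (3) gives the lower bound:

$$\langle\lambda^*,s^k\rangle\le F_k-\mathrm{obj}^*\le\langle u^k,s^k\rangle+\kappa\|d^k\|. \tag{15}$$

As $k^{-a/2}=o(k^{1-3a/2})$, it remains to exclude a subsequence on which $\langle u^k,s^k\rangle\ge\epsilon k^{1-3a/2}$ for some $\epsilon>0$.

On such a subsequence $\|u^k\|\to\infty$, and we may assume that $u^k/\|u^k\|\to\nu$. By (15), $F_k$ is bounded below. Dividing (14) by $\|u^k\|$ therefore shows that $\langle\nu,z-x\rangle\le0$ for all $x\in\bar{\mathcal C}$ and $z\in\operatorname{dom}g$. In particular $\langle\nu,s^k\rangle\le0$, whence

$$\langle u^k,s^k\rangle\le\|u^k\|\,\Big\|\frac{u^k}{\|u^k\|}-\nu\Big\|\,\|s^k\|=o(k^{1-3a/2}).$$

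This is a contradiction. When $a=2/3$, lower semicontinuity shows that every cluster point of the bounded sequence $x^k$ is optimal.

*Part III (proof of (iii)).* Write $V(v)=\mathbf{dist}(v,\mathbf{Fix}(\bar T))$. Suppose that $v_j-\bar Tv_j\to0$, and put

$$z_j=\mathbf{prox}_g(v_j),\quad u_j=v_j-z_j,\quad x_j=\mathbf{prox}_{\bar f}(z_j-u_j),\quad y_j=z_j-u_j-x_j.$$

Then $z_j-x_j=y_j+u_j=v_j-\bar Tv_j$, so Lemma 5 gives $V(v_j)\to0$.

For each $\epsilon>0$, the residual $\|v-\bar Tv\|$ is therefore bounded away from zero on $\{V=\epsilon\}$. By firm non-expansiveness there is $\epsilon'\in(0,\epsilon]$ such that $V(\bar Tv)\le\epsilon-\epsilon'$ on that set. If $V(v)\ge\epsilon$, let $v'$ be the point with $V(v')=\epsilon$ on the segment joining $v$ to its projection on $\mathbf{Fix}(\bar T)$. Then

$$V(\bar Tv)\le\|v-v'\|+V(\bar Tv')\le V(v)-\epsilon'.$$

Once $\|e^k\|\le\epsilon'/2$, the value $V(v^k)$ decreases by at least $\epsilon'/2$ whenever it is at least $\epsilon$. Otherwise it increases by at most $\epsilon'/2$. Thus $\limsup_kV(v^k)\le2\epsilon$ for every $\epsilon$, and so $r_k\le V(v^k)\to0$. By (7), Lemma 5 applies to the inclusions (6). Since $x^k-\bar x^k\to0$, this proves (iii). □

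## 4. WORST-CASE STUDY

This section shows that the exponent $2/3$ in Theorem 6(i) is exact, and that Assumption 1 alone cannot give the multiplier convergence in Theorem 6(iii). For general non-expansive maps, examples showing the need for summable errors were given by Pustylnik et al. (2008).

**Theorem 9.** Take $q=0$, $\gamma=1$ and $z^0=u^0=0$.

(a) Let $0<a<2/3$ and $0<\zeta<1-3a/2$. There are a problem satisfying Assumption 1 and estimates with $\|\delta^k\|=O(k^{-a})$ for which

$$\limsup_kk^{-\zeta}(\mathrm{obj}^k-\mathrm{obj}^*)=\infty,\qquad\limsup_kk^{a/2}\|x^k-z^k\|>0.$$

(b) Let $\varepsilon_k>0$ be bounded with $\sum_k\varepsilon_k=\infty$. There are a problem in $\mathbb R^2$ satisfying Assumption 1 and estimates with $\|\delta^k\|\le\varepsilon_k$ for which $\mathbf{dist}(\lambda^k,\Lambda^*)\ge1$ infinitely often.

In (a), errors of size $1/N$ first carry the multiplier far from the origin. They then excite several slow oscillations, whose sum strikes a boundary of $\operatorname{dom}g^*$ at speed close to $N^{-1/2}$. The impact produces a large objective value.

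**Proof.** We prove (a) in Parts I–V and (b) in Part VI.

*Part I (the problem).* Choose $\sigma\in(\frac12,\frac1a-1)$ and an integer $M\ge1$ such that $a(\sigma-\frac12-\frac1M)>\zeta$. Part IV specifies constants $H$ and $B$ that depend only on $M$. After these are fixed, choose integers $K_1<K_2<\cdots$, each sufficiently large in terms of these constants and its predecessors. Set

$$N_j=K_j^{2M},\qquad S_j=N_j^{1/a-1},\qquad h_j=N_j^\sigma,\qquad\mathbf n_j=(-h_j/S_j,\,1),\qquad\ell_j(m)=\langle\mathbf n_j,m\rangle.$$

For $i=0,\dots,M$ let $\vartheta_{ji}=K_j^{-M-i}$ and $\theta_{ji}=2\sin(\vartheta_{ji}/2)$, and let $\Theta_j=\mathbf{diag}(\theta_{j0},\dots,\theta_{jM})$. Note that $1/(2N_j)\le\theta_{ji}\le N_j^{-1/2}$.

For $u=(\nu,y,m)\in\mathbb R^{M+1}\times\mathbb R^{M+1}\times\mathbb R^2$ define

$$G_j(u)=B\|\nu+\Theta_jy\|+\ell_j(m)/N_j,\qquad W_j=\{u\mid\mathbf 1^\intercal y+\ell_j(m)\le h_j\},$$
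$$G=\sup_jG_j+\sum_j\mathcal I_{W_j},\qquad g=G^*.$$

The function $G$ is closed and convex, and $G\ge0=G(0)$. With the same block structure, let

$$\mathcal C(p)=\{(x_1,x_2,x_3)\mid\|x_1\|_\infty\le3B,\ (x_2,x_3)=p\},\qquad p=(p_y,p_m),\qquad\bar p=0.$$

Assumption 1 holds, with saddle point $(0,0)$ and $\mathrm{obj}^*=0$. We write $p^k=\hat p^k=\delta^k$.

Let $z^k=(\xi^k,z_2^k,z_3^k)$. Since $G$ is $B$-Lipschitz in $\nu$ and $z^k\in\partial G(u^k)$, we have $\|\xi^k\|\le B$. By induction, the box in $\mathcal C(p^k)$ never alters the $x$-update, and $\nu^{k+1}=\xi^k-\xi^{k+1}$. In terms of the state $X^k=(\xi^k,y^k,m^k)$, iteration (4) therefore reads

$$X^{k+1}+(\nu^{k+1},z_2^{k+1},z_3^{k+1})=X^k+(0,p^k),\qquad z^{k+1}\in\partial G(u^{k+1}). \tag{16}$$

This is the partial inverse form of Spingarn (1983). By the monotonicity of $\partial G$, the new state is a non-expansive function of the right-hand side.

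*Part II (local dynamics).* Let $m_j^\circ=(S_j,2h_j)$. We claim that $G=G_j+\mathcal I_{W_j}$ on the open set where $\|y\|<B$ and $\|m-m_j^\circ\|<B$. On this set, for $l>j$,

$$G_l-G_j\le B^2N_j^{-1/2}+\frac{2h_j+B}{N_l}-\frac{h_j-2B}{N_j}<0,$$

because $\sigma>\frac12$. The constraint $W_l$ is inactive because $h_l$ is much larger than $h_j$. For $l<j$ we have $G_l-G_j\le B^2+\ell_l(m)/N_l$ and

$$\ell_l(m)\le2h_j+B-(h_l/S_l)(S_j-B).$$

The right-hand side tends to $-\infty$ as $K_j\to\infty$, because $\sigma<\frac1a-1$. Hence $G_l<G_j$ and $W_l$ is again inactive, which proves the claim.

We drop the index $j$ when it is fixed. If the new state lies in this open set and $\|\xi^{k+1}\|<B$, then (16) forces $\nu^{k+1}=-\Theta y^{k+1}$ and becomes

$$\begin{aligned}\xi^{k+1}&=\xi^k+\Theta y^{k+1},\\ y^{k+1}&=y^k-\Theta\xi^{k+1}-\tau_{k+1}\mathbf 1+p_y^k,\\ m^{k+1}&=m^k-(N^{-1}+\tau_{k+1})\mathbf n+p_m^k.\end{aligned} \tag{17}$$

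Here $\tau_{k+1}\ge0$ is the multiplier of the constraint $W_j$. Positive homogeneity of $G_j$ and complementarity give

$$\mathrm{obj}^{k+1}=\langle u^{k+1},z^{k+1}\rangle-G(u^{k+1})=\tau_{k+1}h. \tag{18}$$

Conversely, a sequence in this region that lies in $W_j$ and solves (17) with $\tau=0$ solves (16).

*Part III (a reference trajectory).* We define a path $\bar m^k$ in stages. Put $S_0=0$. In stage $j$ the path moves from $(S_{j-1},0)$ to $(S_j,0)$, then moves vertically upwards, spends $2N$ steps in an active window, and returns vertically to $(S_j,0)$. Outside the window its steps have length $1/N$, except that the last step of each leg may be shorter.

Within the window we use a local time $k\in[-2N,0]$. The first coordinate of $\bar m^k$ equals $S_j$, and the second is determined by

$$\ell(\bar m^k)=h-(M+1)+\varrho+H\max\{k/N,-1\},\qquad\varrho=\frac1{3K^2}. \tag{19}$$

The points $(0,0,\bar m^k)$ lie in every $W_l$.

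Let $\psi=\sup_l\ell_l/N_l\ge0$. At each point of stage $j$, the function $\psi$ has a subgradient $\omega^k$ with $\|\omega^k\|\le2/N_j$. On the horizontal leg $\psi=0$, so we take $\omega^k=0$. On the vertical segment the terms with $l<j$ are negative, so we take a subgradient of the $(2/N_j)$-Lipschitz minorant $\sup_{l\ge j}\ell_l/N_l$. In the window $\omega^k=\mathbf n/N$.

Since $G(u)\ge\psi(m)$, with equality at $(0,0,\bar m^k)$, we have $(0,0,\omega^k)\in\partial G(0,0,\bar m^k)$. Thus $\bar X^k=(0,0,\bar m^k)$ solves (16) with the input

$$p_{\rm ref}^k=(0,\ \bar m^{k+1}-\bar m^k+\omega^{k+1})=O(1/N_j).$$

We set $p^k=p_{\rm ref}^k$ outside the windows, so $\|X^k-\bar X^k\|$ does not increase there. We show by induction that each window begins and ends with

$$\|X^k-\bar X^k\|\le R:=3\sqrt{M+1}.$$

*Part IV (exciting the oscillations).* Define

$$\hat\xi_i^k=\sin\big(\vartheta_i(k+\tfrac12)\big),\qquad\hat y_i^k=\cos(\vartheta_ik),\qquad\hat X^k=(\hat\xi^k,\hat y^k,\bar m^k).$$

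Then $\hat y_i^k=(\hat\xi_i^k-\hat\xi_i^{k-1})/\theta_i$. During $-2N\le k\le-N$ we steer $X^k$ to $\hat X^k$.

Consider one coordinate and omit the index $i$. The sequence $\hat\xi^k$ solves

$$c^{k+1}-2c^k+c^{k-1}=-\theta^2c^k. \tag{20}$$

Writing $\dot c^k=(c^k-c^{k-1})/\theta$, this recursion preserves $(c^k)^2+(\dot c^k)^2-\theta c^k\dot c^k$. Let $c^k$ be the solution for which $(c^k,\dot c^k)=(\xi^k-\hat\xi^k,\,y^k-\hat y^k)$ at $k=-2N$. Since $\theta\le1$, both $c^k$ and $\dot c^k$ are bounded in terms of $M$ alone.

Choose a cutoff $\chi_k\in[0,1]$ that equals $1$ for $k\le-2N$ and $0$ for $k\ge-N-1$, with first differences $O(1/N)$ and second differences $O(1/N^2)$. Prescribe

$$\xi^k=\hat\xi^k+\chi_kc^k,\qquad y^k=(\xi^k-\xi^{k-1})/\theta,$$

and let $m^k-\bar m^k$ decrease linearly to zero. Since $\theta N\ge\frac12$, there is a constant $R'\ge R$, depending only on $M$, that bounds the vector norms $\|\xi^k\|$, $\|y^k\|$ and $\|m^k-\bar m^k\|$. We now fix

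$$H=(\sqrt{M+1}+2)R',\qquad B=H+R'+M+2.$$

By (19), the prescribed states lie in $W_j$ and in the region of Part II.

They solve (17) with $\tau=0$, with $p_m^k=O(1/N)$, and with

$$p_y^k=\theta^{-1}\big(\xi^{k+1}-2\xi^k+\xi^{k-1}+\theta^2\xi^k\big)+\theta^2y^{k+1}$$

in each coordinate. By (20), the bracket equals

$$(\chi_{k+1}-2\chi_k+\chi_{k-1})c^{k+1}+(\chi_k-\chi_{k-1})(c^{k+1}-c^{k-1})=O(N^{-2}+\theta/N).$$

As $1/(2N)\le\theta\le N^{-1/2}$, it follows that $p_y^k=O(1/N)$. With these inputs, $X^{-N}=\hat X^{-N}$.

*Part V (the impact).* For $-N\le k<0$ use $p^k=p_{\rm ref}^k+(\Theta^2\hat y^{k+1},0)$, which is $O(1/N)$. With this input, $\hat X^k$ solves (17) with $\tau=0$. By (19),

$$\mathbf 1^\intercal\hat y^k+\ell(\bar m^k)-h=\varrho-\sum_{i=0}^M\big(1-\cos(\vartheta_ik)\big)+\frac{Hk}N. \tag{21}$$

The frequencies run from $N^{-1/2}$ to $N^{-1}$ with ratio $K$. If $\sqrt N\le|k|\le N$, some $i$ therefore satisfies $1/K\le\vartheta_i|k|\le1$, and the sum in (21) is at least $1-\cos(1/K)\ge\varrho$. Hence $\hat X^k$ satisfies the constraint $W_j$, and $X^k=\hat X^k$, for $-N\le k\le-\sqrt N$.

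During the remaining $\sqrt N$ steps, non-expansiveness of (16) gives

$$\|X^k-\bar X^k\|\le\sqrt{2(M+1)}+\sqrt N\,\frac{\sqrt{M+1}}N\le R.$$

This closes the induction of Part III and shows that (17) remains valid. The difference $E^k=X^k-\hat X^k$ then satisfies

$$(I+\Omega)E^{k+1}=E^k-\tau_{k+1}(0,\mathbf 1,\mathbf n),$$

where $\Omega$ is skew-symmetric. Thus $\|(I+\Omega)^{-1}\|\le1$, while $\|(0,\mathbf 1,\mathbf n)\|^2\le M+3$.

At $k=0$, the point $\hat X^0$ violates $W_j$ by $\varrho$, according to (21), whereas $X^0$ satisfies it. Therefore

$$\varrho\le\sqrt{M+3}\,\|E^0\|\le(M+3)\sum_{-\sqrt N<k\le0}\tau_k.$$

By (18) and $K^2=N^{1/M}$, one of these iterates has

$$\mathrm{obj}^k\ge\frac{N^{\sigma-1/2-1/M}}{3(M+3)}. \tag{22}$$

We return to global time. Throughout stage $j$ we have $k\le CN_jS_j=CN_j^{1/a}$, and in its window we also have $k\ge N_j^{1/a}/2$. All inputs in the stage are $O(1/N_j)$, so $\|\delta^k\|=O(k^{-a})$. The choice of $\sigma$ and $M$ turns (22) into the first assertion of (a).

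For the second assertion, while $X^k=\hat X^k$ we have

$$\|x^k-z^k\|=\|u^k-u^{k-1}\|\ge|\hat y_0^k-\hat y_0^{k-1}|.$$

The last quantity is at least $\theta_0/2\ge N^{-1/2}/4$ at some step of each window.

*Part VI (proof of (b)).* Let $\mathcal C(p)=\{p\}\subset\mathbb R^2$ and $\bar p=0$. Choose a path $\bar m^k$ that, in stage $j$, moves along straight segments

$$(j-1,0)\to(j,0)\to(j,1)\to(j,0),$$

with $\|\bar m^{k+1}-\bar m^k\|\le\varepsilon_k/2$. Each stage can be completed in finitely many steps because $\sum_k\varepsilon_k=\infty$. Choose positive numbers $\alpha_j\downarrow0$ with $\alpha_j\le\varepsilon_k/4$ for all steps $k$ of stage $j$, and put

$$\psi(m)=\sup_{l\ge1}\alpha_l\Big(m_2-\frac{m_1}{l+1}\Big),\qquad g=\psi^*.$$

Then $\psi\ge0=\psi(0)$, Assumption 1 holds, and $\Lambda^*=\arg\min\psi\subseteq\{m\mid m_2\le0\}$.

On the horizontal legs $\psi=0$. On the vertical segment of stage $j$, the terms with $l<j$ are non-positive. As in Part III, there are therefore subgradients $\omega^k\in\partial\psi(\bar m^k)$ of norm at most $2\alpha_j$ during stage $j$.

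Iteration (4) reduces to $u^{k+1}=\mathbf{prox}_\psi(u^k+\delta^k)$. The errors $\delta^k=\bar m^{k+1}-\bar m^k+\omega^{k+1}$ satisfy $\|\delta^k\|\le\varepsilon_k$ and produce $u^k=\bar m^k$. The multiplier thus visits every point $(j,1)$. □

## 5. CONCLUSIONS

For a bounded polyhedron with non-empty estimates, and a problem with a saddle point, the three convergence properties of ADMM-PU tolerate different estimation errors. The primal residual vanishes for errors $o(1/\sqrt{\log k})$. The objective values converge on all such problems under errors $O(k^{-a})$ exactly when $a\ge2/3$. No non-summable error bound guarantees that the multipliers approach the dual solution set. Under Assumption 2, all three properties hold for every consistent estimator.

Several questions remain open. The dimension in Theorem 9(a) grows as $a$ approaches $2/3$, so the critical exponent in a fixed dimension may be smaller. We have not shown that the logarithmic condition in Theorem 6(ii), or the rates in Theorem 6(i) for $a\ge2/3$, are optimal. Finally, the errors in Theorem 9(a) oscillate by design, and slowly varying estimators may admit better bounds on degenerate problems.
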